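# Fast Convergence Forces Overfitting: Nearly Tight Generalization Limits for All Mini-Batch Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—FastAdaBelief was designed to exploit strong convexity for faster convergence at no cost in generalization. We prove that, in the worst case over Lipschitz strongly convex losses, no optimizer can do this. Let an arbitrary randomized optimizer take $T$ steps, using gradients of random mini-batches of size $b$ drawn from $N$ examples. One epoch of SGD gives training and test error $O(b/N)$. We show that any optimizer that lowers this training error by a further factor of order $\log^2N$ has test error $\Omega(1/\sqrt T)$. Consequently the best possible test error is $1/N+1/T+\min\{b/N,1/\sqrt T\}$, up to a factor $\log^2N$. The statistically optimal error therefore takes $\Theta(N)$ steps when $b=1$, but $\Theta(N^2)$ steps once $b\gg\log^2N$. For convex losses, every optimizer with optimal regret has constant test error after polylogarithmically many epochs. Such lower bounds were known for specific gradient methods and for full-batch methods. We also prove a weaker bound for optimizers that are told which examples each batch contains.

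## I. Introduction

Training a model is an optimization problem, but its success is measured on data that the optimizer never sees. An optimizer is therefore judged both by how fast the training error falls and by how small the test error becomes. These two goals can separate once the training set is reused.

Online gradient descent has regret $O(\sqrt T)$ on convex losses [1] and $O(\log T)$ on strongly convex losses [2]. Adam [3] adapts its step sizes to the observed gradients, and SC-Adagrad [4] and SAdam [5] bring such adaptivity to strongly convex losses. Adaptive methods can generalize worse than SGD [6], and AdaBelief [7] was proposed to close this gap.

Zhou *et al.* [8] combined these lines in FastAdaBelief. They asked *whether strong convexity can buy faster convergence while generalization is preserved*. Their evidence is a regret analysis together with multi-epoch mini-batch experiments. On reused data, however, regret controls only the training error. We study their question for all optimizers at once.

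For smooth losses, multi-epoch SGD is stable and generalizes [9]. Without smoothness it is much less stable [10], and gradient descent can overfit [11]. Two results are closest to ours. Amir *et al.* [12] proved that every *full-batch* method needs $\Omega(\varepsilon^{-4})$ steps to reach test error $\varepsilon$ on high-dimensional convex losses. Vansover-Hager *et al.* [13] proved that *SGD with a constant step size and batch size one* overfits after a few epochs. Neither result excludes a better update rule for mini-batches.

Two other trade-offs are of a different kind. Chen *et al.* [14] relate convergence to stability, which is only a sufficient condition for generalization. Burla and Livni [15] give weakly curved losses on which all accurate empirical minimizers overfit. On our strongly convex losses the exact empirical minimizer generalizes at the optimal rate, and the obstacle is the number of steps.

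**TABLE I.** Scope of lower bounds on the test error.

| Work | Optimizers covered | Batch size |
|---|---|---|
| [11] | gradient descent | full batch |
| [12] | all | full batch |
| [13] | constant-step SGD | $1$ |
| This paper | all | every $1\le b\le N$, with replacement |

Our contributions are as follows.

- We prove that every optimizer that improves substantially on the training error of one epoch has test error $\Omega(1/\sqrt T)$ on some strongly convex problem. Early stopping is essentially the only way to avoid this.
- We determine the optimal test error for all $N$, $b$ and $T$, up to logarithmic factors, for both strongly convex and convex losses.
- We show that large batches still limit generalization when the optimizer knows the indices in each batch.

The construction builds on Nemirovski's maximum of coordinates [16], on penalties that vanish on the training set [11], [17], and on random rotations [21]. The idea of recording examples in the iterate comes from [13], [18]–[20], where the update rule is known to the constructor. An arbitrary optimizer can try to erase this record or to keep a few examples out of it. Our main technical step is a record that resists both attempts.

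## II. Notation and Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. The coordinate of $\mathbf y$ along a basis vector $\mathbf e$ is $\mathbf y[\mathbf e]$. The letters $c,C$ denote positive absolute constants. Throughout, $N\ge100$, $1\le b\le N$, $T\ge1$ and $\Lambda=\ln(NT)$. The number of epochs is $bT/N$.

### B. Mini-Batch Training

**Definition 1.** Let $\mathcal F=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|\le D\}$ and $\sigma\ge0$. An *instance* consists of a distribution over examples $z$, losses $f(\cdot;z)$ that are $\sigma$-strongly convex on $\mathcal F$, and a fixed subgradient map with $\|\nabla f(\mathbf x;z)\|\le G$. The dimension $n$ is arbitrary.

The training set $S=(z_1,\dots,z_N)$ is drawn i.i.d. Let $F=\mathbb E_zf(\cdot;z)$ and $F_S=\frac1N\sum_if(\cdot;z_i)$.

**Definition 2.** An *optimizer* is any measurable randomized procedure that works as follows in every dimension.

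1. In round $t\le T$ it chooses $\mathbf x_t\in\mathcal F$.
2. Then $b$ indices are drawn independently and uniformly from $[N]$. They define a multiset $B_t$ of examples and the loss $f_t=\frac1b\sum_{z\in B_t}f(\cdot;z)$.
3. The optimizer receives the exact gradient $\mathbf g_t=\frac1b\sum_{z\in B_t}\nabla f(\mathbf x_t;z)$. It also receives $f_t(\mathbf x_t)$ rounded to a multiple of $2^{-\nu}GD$, for an arbitrary fixed $\nu$.

Finally it outputs $\mathbf x_{T+1}\in\mathcal F$. An *index-aware* optimizer also receives the $b$ indices in step 3.

Memory and computation are unrestricted. SGD, Adam, SAdam, AdaBelief and FastAdaBelief are optimizers in this sense, with any schedule, weight decay or averaging. The two errors are
$$\mathrm{Train}=F_S(\mathbf x_{T+1})-\min_{\mathcal F}F_S,\qquad \mathrm{Test}=F(\mathbf x_{T+1})-\min_{\mathcal F}F .$$
If an online algorithm has regret at most $R(T)$ on $f_1,\dots,f_T$, its average iterate satisfies $\mathbb E\,\mathrm{Train}\le R(T)/T$.

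### C. Known Rates

**Fact 1** [23]. For $\sigma>0$, projected SGD with steps $2/(\sigma(t+1))$ and averaging weights proportional to $t$ has $\mathbb E\,\mathrm{Train}\le 2G^2/(\sigma(T+1))$.

**Fact 2** [17], [24]. For $\sigma>0$ and a sample $S$ of any size $m$, the minimizer $\hat{\mathbf x}_S$ of $F_S$ satisfies $\mathbb E[F(\hat{\mathbf x}_S)-F_S(\hat{\mathbf x}_S)]\le4G^2/(\sigma m)$.

**Fact 3** [16], [25]. Every estimator based on $N$ examples has worst-case expected test error at least $cG^2/(\sigma N)$ when $D=G/(8\sigma)$, and at least $cGD/\sqrt N$ when $\sigma=0$.

## III. The Convergence–Generalization Trade-off

We first design the hard instance, then explain how it works, and then state the results.

### A. Instance Design

We normalize $D=1$ and $G=4$, and assume $\sigma\le1/2$. The general case $\sigma\le G/(8D)$ follows by replacing $f(\mathbf x;z)$ with $\frac{GD}4f(\mathbf x/D;z)$.

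The instance has two positive integer parameters $L$ and $k$. The main result uses $k=1$. Put
$$\lambda=\max\Big\{\sigma,\frac1{2\sqrt L}\Big\},\quad \Delta=\frac1{8\lambda L},\quad \delta=\frac{\Delta}{100\sqrt{kT}},\quad \gamma_0=\frac{\delta}{4L}.$$
Note that $\Delta\le\lambda/2\le1/4$. Five small positive numbers $\zeta,\epsilon_1,\rho,\epsilon_2,\eta$ and the dimension $n$ are fixed in Appendix A.

*Examples.* The example $z$ is uniform on $[M]$, where $M=100kN^2$. We split $[M]$ into $k$ equal classes and call the class of $z$ its color, $\mathrm{col}(z)\in[k]$.

*Pieces.* The *shallow* pieces are the numbers $l\in[L]$. The *deep* pieces are the triples $a=(l,i,I)$ with level $L<l\le2L$, copy number $i\in[T]$ and label $I=I(a)\subseteq[M]$.

*Coordinates.* Let $\mathbb R^d$ have an orthonormal basis consisting of

- level vectors $\mathbf v_l$, for $l\in[2L]$;
- tags $\boldsymbol\tau_{l,u}$, for $l\in[L]$ and $u\in[M]$;
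- shares $\boldsymbol\xi_{a,j}$, for deep pieces $a$ and colors $j\in[k]$.

*Hidden parameters.* Draw independently a uniformly random isometry $U:\mathbb R^d\to\mathbb R^n$, a uniform number $\gamma\in[\gamma_0,2\gamma_0]$, and uniform permutations $\pi_1,\dots,\pi_L$ of $[M]$. We always write $\mathbf y=U^{\mathsf T}\mathbf x$.

Each piece has an affine function. For shallow $l$ and deep $a=(l,i,I)$ these are, respectively,
$$p_l(\mathbf y)=\mathbf y[\mathbf v_l]-l\gamma,\qquad p_a(\mathbf y)=\mathbf y[\mathbf v_l]+\frac1{\sqrt k}\sum_{j=1}^k\mathbf y[\boldsymbol\xi_{a,j}]-l\gamma .$$
The record of example $z$ in $\mathbf y$ is measured by
$$q_z(\mathbf y)=\sum_{l\le L}\mathbf y[\boldsymbol\tau_{l,\pi_l(z)}]^2+\sum_{a:\,z\in I(a)}\ \sum_{j=1}^k\mathbf y[\boldsymbol\xi_{a,j}]^2 .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. Define
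$$\phi_z(\mathbf y)=\sum_{l\le L}\mathbf y[\boldsymbol\tau_{l,\pi_l(z)}]\prod_{a\ne l}\chi\Big(\frac{p_l(\mathbf y)-p_a(\mathbf y)}{\zeta}\Big),\qquad e_z(\mathbf y)=\chi\Big(\frac{q_z(\mathbf y)/\rho^2-\gamma}{\zeta}\Big),$$
where the product runs over all other pieces, shallow or deep. Let $\beta_a=\prod_{z\in I(a)}e_z\prod_{z\notin I(a)}(1-e_z)$ for deep pieces, and $\beta_a=0$ for shallow pieces. The penalty is
$$P_z(\mathbf y)=\max_J\frac1{\sqrt T}\sum_{a\in J}\big(-\mathbf y[\boldsymbol\xi_{a,\mathrm{col}(z)}]-2\eta\big).$$
Here $J$ ranges over all sets, including the empty set, of at most $T$ deep pieces with $z\notin I(a)$. The loss is
$$f(\mathbf x;z)=\lambda\|\mathbf x\|^2+\max_a\{p_a(\mathbf y)+\epsilon_2\beta_a(\mathbf y)\}+\epsilon_1\phi_z(\mathbf y)+P_z(\mathbf y).\tag{1}$$
In both maxima, the subgradient map uses the first maximizer in a fixed order.

### B. Why Can No Optimizer Escape?

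This subsection is informal and takes $k=1$. To lower the loss, the optimizer must make all $2L$ level coordinates negative. In high dimension it can do this only by combining gradients that it has received.

The gradient at shallow level $l$ is $\mathbf v_l$ plus the tags of the current batch. To reach a deep level, the optimizer must combine gradients from all $L$ shallow levels. Its query then carries a tag of every training example, because three possible defenses fail.

- *Cancelling tags.* Unless the optimizer spends $N/4$ rounds on a level, every useful combination of that level's gradients retains $\Omega(b/\Lambda)$ tags.
- *Withholding an example.* The tags are permuted independently at each level, so the optimizer cannot recognize the same example at two levels.
- *Comparing two levels.* Their tags appear together only in a very thin region whose position depends on $\gamma$. This region cannot be found in $T$ rounds.

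The query thus identifies $S$, and the term $\beta_a$ selects a deep piece with label $S$. The useful direction $\mathbf v_l$ now arrives with a share that is penalized by every example outside $S$ and by none inside it. Averaging $T$ such gradients reduces this penalty only by a factor $\sqrt T$.

### C. Theoretical Guarantee

We use one condition for each kind of optimizer.

**Condition 1.** $k=1$ and $L\ge\max\{4N\Lambda/w,\ 8T/N\}$, where $w=\lceil b/(8\Lambda)\rceil$.

**Condition 2.** $k=2m$ for an integer $m$ with $L\ge m\ge\max\{8N\Lambda/b,\ 4T/L\}$.

**Theorem 1.** *Let $0\le\sigma\le G/(8D)$, $\lambda=\max\{\sigma,G/(8D\sqrt L)\}$ and $c_0=1/2560$. Consider any optimizer under Condition 1, or any index-aware optimizer under Condition 2. There is an instance on which, with probability at least $0.9$, one of the following holds:*
$$\text{(i)}\ \ \min\{\mathrm{Train},\mathrm{Test}\}\ge\frac{c_0G^2}{\lambda L},\qquad\qquad\text{(ii)}\ \ \mathrm{Test}\ge\frac{c_0G^2}{\lambda\sqrt{kT}} .$$

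The proof is in Appendices A and B. The remaining results of this section are proved in Appendix C. They assume $\sigma>0$. The lower bounds take $D=G/(8\sigma)$, and the upper bounds hold for every $D$.

**Corollary 1.** *Let $T\le N^2$. If an optimizer satisfies*
$$\mathbb E\,\mathrm{Train}\le c\,\frac{G^2}{\sigma}\cdot\frac{b}{N\ln^2N}$$
*on every instance, then $\mathbb E\,\mathrm{Test}\ge cG^2/(\sigma\sqrt T)$ on some instance.*

The next two bounds show that the conclusion is sharp and that the threshold is sharp up to $\ln^2N$. The first is standard. A bound like the second was proved for SGD in [18].

**Proposition 1.** *Every optimizer satisfies*
$$\mathbb E\,\mathrm{Test}\le\frac{4G^2}{\sigma N}+G\sqrt{\frac{2\,\mathbb E\,\mathrm{Train}}{\sigma}}.\tag{2}$$
*If $bT\le N/2$, it also satisfies*
$$\mathbb E\,\mathrm{Test}\le\frac{8G^2}{\sigma N}+2\,\mathbb E\,\mathrm{Train}.\tag{3}$$

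Consider the average iterate of any online algorithm with regret $O(G^2\sigma^{-1}\log T)$, and measure errors in units of $G^2/\sigma$. After half an epoch its test error is $O((b/N)\log N)$. After $C\log^3N$ epochs its worst-case test error is $\Omega(\sqrt{b/(N\log^3N)})$, whatever its update rule.

The regret bounds reported for SAdam and FastAdaBelief grow with $n$. Theorem 1 needs no regret bound, so it applies to these methods directly: on the hard instance they either stall or overfit.

Let $\mathcal E^*$ be the infimum over optimizers of the worst-case expected test error, and put
$$r_+=\frac1N+\frac1T+\min\Big\{\frac bN,\frac1{\sqrt T}\Big\},\qquad r_-=\frac1N+\frac1T+\min\Big\{\frac b{N\ln^2N},\frac1{\sqrt T}\Big\}.$$

**Corollary 2.** *For all $N,b,T$,*
$$c\,\frac{G^2}{\sigma}\,r_-\le\mathcal E^*\le C\,\frac{G^2}{\sigma}\,r_+ .$$
*The upper bound is attained by SGD, either run for all $T$ steps or stopped after at most half an epoch.*

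Thus, up to logarithms, the optimal test error does not improve between $T=N/b$ and $T=(N/b)^2$. Test error $O(G^2/(\sigma N))$ takes $\Theta(N)$ steps for bounded $b$, and $\Theta(N^2)$ steps when $b/\ln^2N\to\infty$.

Knowing the indices does not restore the rate $1/T$.

**Corollary 3.** *If $bT/N\ge\Lambda$, then for every index-aware optimizer there is an instance with*
$$\mathbb E\,\mathrm{Test}\ge c\,\frac{G^2}{\sigma}\min\Big\{\sqrt{\frac{b}{NT\Lambda}},\ T^{-2/3}\Big\}.$$

## IV. Discussion on Convexity

Without strong convexity, the optimal rate is the square root of the rate in Corollary 2, and fast training can lose all generalization.

**Corollary 4.** *Let $\sigma=0$.*

*(a) We have $cGD\sqrt{r_-}\le\mathcal E^*\le CGD\sqrt{r_+}$.*

*(b) Let $A\ge1$, $N\ge CA^2$ and $bT/N\ge CA^2\Lambda^2$. If an optimizer has $\mathbb E\,\mathrm{Train}\le AGD/\sqrt T$ on every instance, then $\mathbb E\,\mathrm{Test}\ge cGD/A$ on some instance.*

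The proof is in Appendix D. By part (a), the $\Omega(N^2)$ steps that full-batch methods need for the optimal rate [12] are already needed at polylogarithmic batch sizes. By part (b), the overfitting found for SGD in [13] occurs for every optimizer with regret $O(GD\sqrt T)$.

## V. Conclusion and Future Work

For Lipschitz strongly convex losses, no update rule carries the fast training rate over to the test error beyond polylogarithmically many epochs. Up to logarithms, no optimizer has a better worst-case test error than SGD with a suitable stopping time. A proof that some optimizer generalizes better must therefore use further structure, such as smoothness or moderate dimension.

Several questions remain. Our losses are nonsmooth and their dimension is exponentially large, so the results do not contradict the experiments of [8]. The proof assumes sampling with replacement and loss values of finite precision, and it does not cover random reshuffling. We have not closed the $\ln^2N$ gap, and we do not know whether Corollary 3 is tight.

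## Appendix A. Proof of Theorem 1

### A. Choice of Constants

Call the functions $p_l-p_a$ (for $l\le L$, $a\neq l$) and $q_z/\rho^2-\gamma$ *switches*. A point is *regular* if every switch has absolute value at least $\zeta$ there.

Near a regular point, each factor $\chi(\cdot)$ is constant and equals $0$ or $1$. We will take $\epsilon_2<\zeta$. Then the terms $\epsilon_2\beta_a$ do not affect whether a given shallow piece attains the maximum in (1). For deep pieces, $\beta_a(\mathbf y_t)$ is the indicator of $I(a)=I_t$, where
$$I_t=\{z:q_z(\mathbf y_t)>\rho^2\gamma\}.$$

Let $a_t$ be the first maximizer in (1) at $\mathbf x_t$. It does not depend on the batch, and we say that round $t$ *returns* $a_t$. At a regular query, $\mathbf g_t=2\lambda\mathbf x_t+U\mathbf r_t$ with
$$\mathbf r_t=\nabla p_{a_t}+\mathbb 1\{a_t\text{ shallow}\}\,\frac{\epsilon_1}{b}\sum_{z\in B_t}\boldsymbol\tau_{a_t,\pi_{a_t}(z)}+\frac1b\sum_{z\in B_t}\nabla P_z(\mathbf y_t).\tag{4}$$

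A *response* is any vector of the form (4), with an arbitrary piece, arbitrary tags, and arbitrary gradients of the affine functions defining the penalties. A *transcript* is a list of at most $T$ triples. Each triple consists of a response, the rounding of a number in $[-5,5]$, and an element of $[N]^b$.

The number of transcripts has a finite bound $Q$ that depends only on $N,T,L,k,\nu$. Let $Q'$ be the number of switches. We choose the constants in the following order.

1. $\zeta=\gamma_0/(200QQ')$.
2. $\epsilon_1>0$ is so small that the value, gradient and Hessian of $\epsilon_1\phi_z$ have norm at most $\delta$ on the unit ball, for all $z,\gamma,\pi$.
3. $\rho=\min\{N^{-2N}\epsilon_1\gamma_0/4,\ \gamma_0/(16T\sqrt k)\}$.
4. $\epsilon_2\in(0,\zeta)$ is so small that the bounds of step 2 hold for every $\epsilon_2\beta_a$.
5. $\eta=\frac13\min\{\epsilon_2,\rho\gamma_0\}$.
6. $n\ge T+100Qd/\eta^2$.

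Each function $\lambda\|\mathbf x\|^2+p_a+\epsilon_2\beta_a+\epsilon_1\phi_z$ has Hessian eigenvalues at least $2\lambda-2\delta\ge\lambda$. The penalty is convex and $1$-Lipschitz. Hence (1) is $\lambda$-strongly convex, and its subgradients have norm at most $2\lambda+\sqrt2+2\delta+1\le4$. Its values lie in $[-5,5]$. So (1) is a valid instance for every $U,\gamma,\pi$.

Below, probabilities also include the draw of $U,\gamma,\pi$. We fix these parameters at the end.

### B. Queries Stay Near the Span of the Responses

Fix the optimizer's random seed. Given $U$ and a transcript of length $t-1$, feed the optimizer the gradients $2\lambda\mathbf x_s+U\mathbf r_s$, the listed values and, if it is index-aware, the listed indices. This defines a point $\mathbf x_t$. Let $\bar{\mathbf y}_t$ be the projection of $\mathbf y_t$ onto $V=\mathrm{span}(\mathbf r_1,\dots,\mathbf r_{t-1})$.

**Lemma 1.** *With probability at least $0.97$, the following event $\mathcal G$ holds. The training examples are distinct, and for every transcript the point $\mathbf y_t$ is regular and $\|\mathbf y_t-\bar{\mathbf y}_t\|\le\eta$.*

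*Proof.* Two examples coincide with probability at most $N^2/(2M)\le0.01$.

For a fixed transcript, $\mathbf y_t$ does not depend on $\gamma$. Each switch at $\mathbf y_t$ is therefore an affine function of $\gamma$ with nonzero integer slope. It lies in $(-\zeta,\zeta)$ with probability at most $2\zeta/\gamma_0$. The union over transcripts and switches has probability at most $0.01$.

For a fixed transcript, $\mathbf x_t$ depends on $U$ only through its restriction to $V$. Given this restriction, $U\mathbf e$ is uniform on the unit sphere of $(UV)^\perp$ for each unit vector $\mathbf e\perp V$. Hence $\mathbb E\|\mathbf y_t-\bar{\mathbf y}_t\|^2\le d/(n-T)$. Markov's inequality and a union bound give failure probability at most $0.01$. ∎

On $\mathcal G$, induction on $t$ shows that the actual run follows a transcript whose responses are given by (4). We then treat $S$ as a set.

### C. Deep Pieces Identify the Training Set

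Call a color *safe* for a deep piece $a$ if no example in $S\setminus I(a)$ has that color. Write $\bar{\mathbf y}_t=\sum_{s<t}\alpha_s\mathbf r_s$. Let $\alpha(a)$ be the sum of $\alpha_s$ over the rounds $s<t$ that returned $a$.

**Lemma 2.** *On $\mathcal G$, for every $t\le T+1$, all shares of pieces not returned before round $t$ vanish in $\bar{\mathbf y}_t$. Moreover, for $l>L$ and for $j$ safe for $a$,*
$$\bar{\mathbf y}_t[\mathbf v_l]=\sum_{a\text{ of level }l}\alpha(a),\qquad \bar{\mathbf y}_t[\boldsymbol\xi_{a,j}]=\frac{\alpha(a)}{\sqrt k}.\tag{5}$$

*Proof.* Assume the first claim in round $t$. Each share of an unreturned piece then has magnitude at most $\eta$ in $\mathbf y_t$. Its term in $P_z$ is negative, so it belongs to no maximizing set $J$. Thus the only new shares in $\mathbf r_t$ are those of $a_t$, which proves the claim for $t+1$.

For $z\in S$, the vector $\nabla P_z$ involves no level vector and no share of a safe color. Now (5) follows from (4). ∎

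We need four more terms.

- A set $I$ is *large* if $I\subseteq S$ and $|S\setminus I|\le k/2$. A piece with a large label has at least $k/2$ safe colors. For $k=1$, only $S$ is large.
- Round $t$ is *low* if $\bar{\mathbf y}_t[\mathbf v_l]\le-\gamma_0/2$ for all $l\le L$.
- An example $z$ is *marked* in round $t$ if $|\bar{\mathbf y}_t[\boldsymbol\tau_{l,\pi_l(z)}]|\ge2\rho$ for some $l\le L$.
- Round $t$ is *covered* if it is not low, or if at most $k/2$ examples of $S$ are unmarked.

**Lemma 3.** *Suppose that $\mathcal G$ holds, that rounds $1,\dots,t$ are covered, and that $a_t$ is deep. Then $I_t$ and $I(a_t)$ are large.*

*Proof.* By induction, all deep pieces returned earlier have large labels. So for $z\notin S$, every coordinate appearing in $q_z$ vanishes in $\bar{\mathbf y}_t$. Hence $q_z(\mathbf y_t)\le\eta^2<\rho^2\gamma$, and $I_t\subseteq S$.

Conversely, if a coordinate appearing in $q_z$ has magnitude at least $2\rho$ in $\bar{\mathbf y}_t$, then $q_z(\mathbf y_t)\ge\rho^2$ and $z\in I_t$. We use this in two cases.

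Suppose that some share $\boldsymbol\xi_{a,j}$ has magnitude at least $2\rho$ in $\bar{\mathbf y}_t$. Then $a$ was returned earlier and $I_t\supseteq I(a)$. So $I_t$ is large.

Otherwise all shares have magnitude below $2\rho\le\gamma_0/(8T\sqrt k)$. Every earlier deep piece has a safe color, so (5) gives $|\bar{\mathbf y}_t[\mathbf v_l]|\le\gamma_0/8$ for all $l>L$. Therefore
$$p_{a_t}(\bar{\mathbf y}_t)\le\gamma_0/4-(L+1)\gamma .$$
Since $\mathbf y_t$ is regular and $a_t$ is returned, $p_l(\mathbf y_t)\le p_{a_t}(\mathbf y_t)$ for every $l\le L$. It follows that
$$\bar{\mathbf y}_t[\mathbf v_l]\le\gamma_0/4-\gamma+3\eta\le-\gamma_0/2 .$$
So round $t$ is low. It is covered and marked examples lie in $I_t$, so $I_t$ is large.

If $a_t$ was returned earlier, its label is large. Otherwise, compare it with an unreturned piece of the same level and with label $I_t$. Such a piece exists because there are $T$ copies. By Lemma 2, their affine functions differ by at most $2\eta<\epsilon_2$ at $\mathbf y_t$. Only the label $I_t$ receives the extra term $\epsilon_2$, so $I(a_t)=I_t$. ∎

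The following lemma is proved in Appendix B.

**Lemma 4.** *Under the hypotheses of Theorem 1, the probability that $\mathcal G$ holds and some round $t\le T$ is not covered is at most $0.02$.*

### D. Bounding the Two Errors

Assume that $\mathcal G$ holds and that all rounds are covered. This has probability at least $0.95$. Write $\mathbf x,\mathbf y,\bar{\mathbf y}$ for the vectors at time $T+1$, and let
$$\Phi(\mathbf x)=\lambda\|\mathbf x\|^2+\max_{l\le2L}\mathbf y[\mathbf v_l].$$
If the maximum equals $-s\le0$, then $\Phi\ge2L\lambda s^2-s$. Hence $\Phi\ge-\Delta$ everywhere. Equality holds at $\mathbf x^\circ=-2\Delta\,U\sum_{l\le2L}\mathbf v_l$, whose norm is $2\Delta\sqrt{2L}\le1$. All tags and shares vanish at $\mathbf x^\circ$, so $f(\mathbf x^\circ;z)\le-\Delta+\delta$.

Every deep level $l$ has a piece $a$ that was never returned. By Lemma 2 it satisfies $p_a(\mathbf y)\ge\mathbf y[\mathbf v_l]-\eta-\delta$. Shallow pieces satisfy the same bound. Consequently, for every $z\in[M]$,
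$$f(\mathbf x;z)-f(\mathbf x^\circ;z)\ge\Phi(\mathbf x)+\Delta+P_z(\mathbf y)-4\delta.\tag{6}$$

*Case 1: $\mathbf y[\mathbf v_l]\ge-\Delta/2$ for some $l$.* Then (6) is at least $\Delta/4$ for every $z$. Both errors are at least $\Delta/4=G^2/(512\lambda L)$, which gives (i).

*Case 2: $\mathbf y[\mathbf v_l]<-\Delta/2$ for all $l$.* Let $J_0$ be the set of returned deep pieces with $\alpha(a)<0$. Then $|J_0|\le T$, and (5) gives
$$\sum_{a\in J_0}|\alpha(a)|\ge L(\Delta/2-\eta)\ge L\Delta/3 .$$
By Lemma 3, these pieces have large labels. For $z\notin S$ we may therefore take $J$ to be the pieces of $J_0$ for which $\mathrm{col}(z)$ is safe. By (5),
$$P_z(\mathbf y)\ge\frac1{\sqrt{kT}}\sum_{a\in J_0}|\alpha(a)|\,\mathbb 1\{\mathrm{col}(z)\text{ is safe for }a\}-3\eta\sqrt T .$$
For each $a\in J_0$, a fresh example lies outside $S$ and has a safe color with probability at least $1/2-N/M\ge1/3$. Also $P_z\ge0$ and $3\eta\sqrt T\le\delta$. Averaging (6) over $z$ gives
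$$\mathrm{Test}\ge\frac{L\Delta}{9\sqrt{kT}}-5\delta\ge\frac{L\Delta}{20\sqrt{kT}}=\frac{G^2}{2560\,\lambda\sqrt{kT}},$$
which is (ii).

By averaging, there is a fixed choice of $U,\gamma,\pi$ for which (i) or (ii) holds with probability at least $0.9$. This proves Theorem 1. ∎

**Remark 1.** Take $L=T$ and $k=1$, without imposing either condition. Some level is then never returned, so Case 1 holds on $\mathcal G$. Inequality (6) uses only Lemmas 1 and 2. We recover the classical bound $\mathbb E\,\mathrm{Test}\ge cG^2/(\lambda T)$.

## Appendix B. Details on Conditions 1 and 2

This appendix proves Lemma 4. A *count vector* $\mathbf h\in\mathbb Z^N$ records how often each element of an $N$-element set occurs in $b$ independent uniform draws. Part (a) below is Odlyzko's argument [22] applied to Poisson variables.

**Lemma 5.** *(a) If a subspace $V\subseteq\mathbb R^N$ has codimension at least $s$, then $\Pr(\mathbf h\in V)\le e\sqrt b\,e^{-bs/N}$.*

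*(b) Suppose that count vectors $\mathbf h_1,\dots,\mathbf h_q$ have linearly independent restrictions to a set $H$ of coordinates. Then for all real $\alpha_1,\dots,\alpha_q$,*
$$\max_{u\in H}\Big|\frac1b\sum_i\alpha_i\mathbf h_i[u]\Big|\ge N^{-2N}\Big|\sum_i\alpha_i\Big| .$$

*Proof.* (a) Let $\mathbf X$ have independent Poisson coordinates of mean $b/N\le1$. Then $\mathbf h$ has the law of $\mathbf X$ conditioned on having sum $b$. By Stirling's formula, this event has probability at least $1/(e\sqrt b)$.

Some $\dim V$ coordinates determine all the others on $V$. Given these coordinates of $\mathbf X$, each of the others takes its required value with probability at most $e^{-b/N}$. Hence $\Pr(\mathbf X\in V)\le e^{-bs/N}$.

(b) Choose a nonsingular $q\times q$ submatrix with rows in $H$. Its determinant is a nonzero integer, and its cofactors are at most $b^{q-1}$ in magnitude by Hadamard's inequality. By Cramer's rule, $|\sum_i\alpha_i|$ is at most $q^2b^q\le N^{2N}$ times the left side. ∎

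For a shallow piece $l$, formula (4) gives
$$\bar{\mathbf y}_t[\mathbf v_l]=\sum_{s<t:\,a_s=l}\alpha_s,\qquad \big(\bar{\mathbf y}_t[\boldsymbol\tau_{l,u}]\big)_{u\in\pi_l(S)}=\frac{\epsilon_1}b\sum_{s<t:\,a_s=l}\alpha_s\mathbf h_s,\tag{7}$$
where $\mathbf h_s$ is the count vector of $\pi_l(B_s)$. In a low round, Lemma 5(b), whenever it applies, therefore yields a tag in $H$ of magnitude at least $N^{-2N}\epsilon_1\gamma_0/2\ge2\rho$.

### A. Condition 1

Condition on the seed, $U$, $\gamma$, and a training set $S$ with distinct examples.

*Step 1: an auxiliary run.* Run the optimizer with the same batches but with the following feedback.

- The piece $a_t$ is the first maximizer of $p_a(\mathbf y_t)+\epsilon_2\mathbb 1\{a\text{ deep},\ I(a)=S\}$.
- The gradient is $2\lambda\mathbf x_t+U\mathbf r_t$, where $\mathbf r_t$ is (4) without the penalty term.
- The value before rounding is $\lambda\|\mathbf x_t\|^2$, plus the above maximum, plus $\langle\mathbf r_t-\nabla p_{a_t},\mathbf y_t\rangle$.

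This feedback depends on the permutations and the batch only through $\mathbf h_t$. Given the past and all permutations, $\mathbf h_t$ is a count vector on $\pi_{a_t}(S)$. So the law of the sequence of queries and responses depends on the permutations only through the sets $\pi_l(S)$.

It follows that, given these sets and this entire sequence, the bijections $\pi_l:S\to\pi_l(S)$ are still independent and uniform. This is the only place where we use that the optimizer does not see the indices.

*Step 2: most levels leave many tags.* Call a shallow piece *light* if the auxiliary run returns it at most $N/4$ times. Since $L\ge8T/N$, at least $L/2$ shallow pieces are light. Let
$$W_{t,l}=\{u\in\pi_l(S):|\bar{\mathbf y}_t[\boldsymbol\tau_{l,u}]|\ge2\rho\}.$$
We claim that, except with probability $e(NT)^{-2}$,
$$|W_{t,l}|\ge w\quad\text{for all low rounds }t\text{ and all light }l.\tag{8}$$

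If $w=1$, this always holds. By (7), the $N$ tags of level $l$ sum to $\epsilon_1\bar{\mathbf y}_t[\mathbf v_l]$, so one of them has magnitude at least $\epsilon_1\gamma_0/(2N)\ge2\rho$.

Let $w\ge2$, so that $b>8\Lambda$. Call a round *degenerate* if both of the following hold:

- It returns a shallow piece that was returned fewer than $N/4$ times before.
- Its count vector lies in the span of the earlier count vectors of that piece and some $w-1$ coordinate vectors.

Each such span has codimension at least $N/2$. There are at most $N^{w-1}\le e^{b/8}$ of them, and $T\sqrt b\le e^{b/8}$. By Lemma 5(a), the probability that some round is degenerate is at most
$$T\cdot e^{b/8}\cdot e\sqrt b\,e^{-b/2}\le e\cdot e^{-b/4}\le e(NT)^{-2}.$$

If no round is degenerate, the count vectors of a light piece remain independent after any $w-1$ coordinates are deleted. By Lemma 5(b) and (7), $W_{t,l}$ then has an element outside every set of $w-1$ coordinates. This proves (8).

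*Step 3: every example is marked.* The sets $W_{t,l}$ and the event (8) are determined by the data conditioned on at the end of Step 1. Given such data satisfying (8), a fixed $z\in S$ is unmarked in a fixed low round with probability
$$\prod_{l\le L}\Big(1-\frac{|W_{t,l}|}N\Big)\le e^{-wL/(2N)}\le(NT)^{-2}.$$
Hence all auxiliary rounds are covered, except with probability $e(NT)^{-2}+(NT)^{-1}\le0.02$.

*Step 4: the two runs agree.* Suppose that $\mathcal G$ holds and all auxiliary rounds are covered. Assume that the runs agree before round $t$. Then the actual rounds $1,\dots,t$ are covered.

By Lemma 3, all earlier deep pieces have label $S$. By Lemma 2, for each $z\in S$ the only maximizer in $P_z(\mathbf y_t)$ is $J=\emptyset$. So the penalty contributes neither to the value nor to the gradient.

If the actual piece is shallow, regularity shows that both runs return it. If it is deep, Lemma 3 gives $I_t=S$, so both runs maximize the same numbers. In both cases the feedback is identical. By induction the runs agree, and every actual round is covered. ∎

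### B. Condition 2

Here we work with the actual run and index count vectors by $[N]$. If $m>N$, every round is covered because $k/2=m$. Otherwise, fix $H\subseteq[N]$ with $|H|=m$. Call a round *bad* if both of the following hold:

- It returns a shallow piece that was returned at most $m/2$ times before.
- Its count vector, restricted to $H$, lies in the span of the earlier restricted count vectors of that piece.

The piece is determined before the batch is drawn. By Lemma 5(a), given the past, a round is bad with probability at most
$$e\sqrt b\,e^{-bm/(2N)}\le e\sqrt N\,(NT)^{-4}\le N^{-3}/T .$$
Hence the probability of at least $L/2$ bad rounds is at most $N^{-3L/2}$. There are at most $N^m\le N^L$ sets $H$. So, except with probability $N^{-L/2}\le0.01$, every $H$ has fewer than $L/2$ bad rounds.

At most $2T/m\le L/2$ shallow pieces are returned more than $m/2$ times. Thus, for each $H$, some shallow piece has count vectors whose restrictions to $H$ are independent. On $\mathcal G$, Lemma 5(b) and (7) show that every low round marks an example with index in $H$. Since $H$ is arbitrary, fewer than $m=k/2$ examples are unmarked. This completes the proof of Lemma 4. ∎

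## Appendix C. Consequences for Strongly Convex Losses

When $D=G/(8\sigma)$, we have $\lambda=\sigma$ for every $L$. For $T\le N^2$, put
$$L^*=\big\lceil\max\{32N\Lambda^2/b,\ 8\sqrt T\}\big\rceil .$$
Then $L^*$ satisfies Condition 1, and $\Lambda\le3\ln N$.

**Proof of Corollary 1.** Apply Theorem 1 with $L=L^*$. If $8\sqrt T$ attains the maximum, then $L\le9\sqrt T$, and both alternatives give $\mathrm{Test}\ge c_0G^2/(9\sigma\sqrt T)$.

Otherwise $L\le576N\ln^2N/b$. For small enough $c$, Markov's inequality shows that (i) has probability at most $0.4$. So (ii) has probability at least $1/2$. ∎

**Proof of Proposition 1.** Let $F^*=\min F$, and note that $\mathbb E\min F_S\le F^*$. Fact 2 then gives $\mathbb EF(\hat{\mathbf x}_S)-F^*\le4G^2/(\sigma N)$. Strong convexity gives $\|\mathbf x_{T+1}-\hat{\mathbf x}_S\|^2\le2\,\mathrm{Train}/\sigma$. The Lipschitz property and Jensen's inequality yield (2).

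For (3), condition on the batch indices, and choose a set of $m=\lfloor N/2\rfloor$ indices that contains them. The output is independent of the other $N-m$ examples. By Fact 2, the minimum total loss on the chosen $m$ examples has expectation at least $mF^*-4G^2/\sigma$. Hence
$$N\,\mathbb EF_S(\mathbf x_{T+1})\ge mF^*-4G^2/\sigma+(N-m)\,\mathbb EF(\mathbf x_{T+1}).$$
Subtracting $N\,\mathbb E\min F_S\le NF^*$ and using $N-m\ge N/2$ proves (3). ∎

**Proof of Corollary 2.** We first prove the upper bound, in units of $G^2/\sigma$. By Fact 1 and (2), SGD run for $T$ steps has test error $O(1/N+1/\sqrt T)$. By Fact 1 and (3), SGD stopped after $\min\{T,\lfloor N/(2b)\rfloor\}$ steps has test error $O(1/T+b/N)$. If this number of steps is zero, the bound still holds, since every point has test error at most $G^2/(2\sigma)$.

For the lower bound, Fact 3 gives the term $1/N$ and Remark 1 gives the term $1/T$. If $T>N^2$, the last term of $r_-$ is at most $1/N$. If $T\le N^2$, then $L^*\ge\sqrt T$, so both alternatives of Theorem 1 give $\mathrm{Test}\ge c_0G^2/(\sigma L^*)$. This is the last term up to a constant. ∎

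**Proof of Corollary 3.** Let $m=\lceil8N\Lambda/b+4T^{1/3}\rceil$ and $L=\lceil4\sqrt{mT}\rceil$. The hypothesis gives $m\le13T$, so $L\ge m$. Also $mL\ge4m^{3/2}\sqrt T\ge4T$. Thus Condition 2 holds, and both alternatives give $\mathrm{Test}\ge cG^2/(\sigma\sqrt{mT})$. Substituting $m$ proves the claim. ∎

## Appendix D. Consequences for Convex Losses

**Proof of Corollary 4.** For $\sigma=0$ and $k=1$, the alternatives of Theorem 1 read
$$\text{(i)}\ \ \min\{\mathrm{Train},\mathrm{Test}\}\ge\frac{8c_0GD}{\sqrt L},\qquad\text{(ii)}\ \ \mathrm{Test}\ge8c_0GD\sqrt{\frac LT}.$$

(a) Fact 3 and Remark 1 give the lower bounds $cGD/\sqrt N$ and $cGD/\sqrt T$. These suffice when $T>N^2$. For $T\le N^2$, taking $L=L^*$ adds the bound $cGD/\sqrt{L^*}$. Together they give $cGD\sqrt{r_-}$.

For the upper bound, add $\frac\mu2\|\mathbf x\|^2$ to every loss, with $\mu=G\sqrt{r_+}/D$. Since $r_+\le3$, the new losses are $3G$-Lipschitz and $\mu$-strongly convex. By Corollary 2, the expected test error for the original losses is at most $\mu D^2/2+9CG^2r_+/\mu=O(GD\sqrt{r_+})$.

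(b) Take $L=\lfloor c_0^2T/A^2\rfloor$. For large enough $C$, the hypotheses give $L\ge32N\Lambda^2/b$ and $L\ge8T/N$, so Condition 1 holds. Alternative (i) implies $\mathrm{Train}\ge8AGD/\sqrt T$, which has probability at most $1/8$. So (ii) has probability at least $3/4$, and it gives $\mathrm{Test}\ge cGD/A$. ∎
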